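# Online Fair Allocations with Submodular Binary Valuations: Beyond One Half in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible goods arrive one at a time and are allocated irrevocably among $n$ agents with submodular binary valuations. Wang and Wei gave a non-wasteful algorithm with ratio $1/2$ for envy-freeness up to one good (EF1), maximin share fairness (MMS) and utilitarian social welfare (USW). They also proved that no deterministic non-wasteful algorithm improves any of these ratios.

We give a randomized non-wasteful algorithm that exceeds $1/2$ for envy-freeness, MMS and USW simultaneously, in expectation against an oblivious adversary. All three ratios are at least $0.54$, for every number of agents and at every round. Another setting of its parameter gives $2/3$ for envy-freeness and $1-1/e$ for MMS, with USW ratio $1/2$. When all shares are large compared with $\log n$, the MMS ratio also holds with high probability, up to an arbitrarily small loss. Some relaxation of worst-case fairness is necessary: an algorithm that approximates EF1 or MMS in every run has USW ratio at most $n/(2n-1)$.

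## 1 Introduction

Many resources have to be handed out before the full supply is known. Recipients often regard each item as either useful or useless, depending on what they already hold. Submodular binary valuations, also called matroid rank functions, are the standard model of such preferences. We consider the following problem.

(*Online Fair Division*) A fixed group of agents with submodular binary valuations faces a stream of goods of unknown length. Each good is assigned or discarded on arrival, and the decision is final. Fairness and efficiency are evaluated after every round.

Wang and Wei [16] settled the deterministic version. Their Marginal-Greedy Algorithm is non-wasteful, $\frac12$-EF1, $\frac12$-MMS and $\frac12$-max-USW, and each constant is tight. Randomization is known to help when there is a single objective: a fixed random priority order gives $1-1/e$ for welfare [12], and independent random assignment gives $1-1/e$ for MMS [3]. To our knowledge, no non-wasteful algorithm was known to have an envy ratio above $1/2$ for these valuations, even in expectation. This leads to our question:

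> *Can one non-wasteful online algorithm beat one half for envy, shares and welfare at the same time?*

### 1.1 Our Contributions

The answer is yes for guarantees in expectation against an oblivious adversary. Table 1 summarizes the results.

| Algorithm | Guarantee | Envy | MMS | USW |
|---|---|---|---|---|
| Marginal-Greedy [16] | deterministic | $1/2$ (EF1) | $1/2$ | $1/2$ |
| Theorem 2, $\rho=0$ | in expectation | $2/3$ | $1-1/e$ | $1/2$ |
| Theorem 2, $\rho=1/3$ | in expectation | **0.545** | **0.552** | **0.540** |
| Theorem 2, $\rho=1/2$ | in expectation | $1/2$ | 0.517 | 0.557 |

*Table 1: Non-wasteful algorithms for $n$ agents with submodular binary valuations. Decimals are rounded down. Our envy ratios do not require removing a good.*

- We design the Mark-and-Rank Algorithm, which has a parameter $\rho\in[0,1]$. Every run is non-wasteful and $\frac12$-max-USW. For $0<\rho<1/2$, all three expected ratios exceed $1/2$ (Theorem 2).
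- We show that approximate EF1 or MMS in every run rules out any welfare constant above $1/2$ that holds for all $n$ (Theorem 1).
- When all shares are large, we obtain guarantees for the realized allocation. With $\rho=0$ it is, with high probability, nearly $\frac12$-envy-free and nearly $(1-1/e)$-MMS. Deterministic algorithms cannot exceed $n/(2n-1)$ for MMS even on such instances (Propositions 1 and 2).

### 1.2 Related Work

**Online Fair Allocation.** Apart from [16], the closest work is on online class matching, introduced by Hosseini et al. [13]. For indivisible items, Hajiaghayi et al. [11] obtain non-wastefulness with expected ratio $1/2$ for envy, proportionality and welfare. Borst and Springer [6] obtain envy ratio $\gamma/2$ and welfare ratio $1-e^{\gamma-1}/(1+\gamma)$ for $\gamma\in[0,1]$. Their welfare ratio thus exceeds $1/2$ only when their envy ratio is below $1/2$. They exceed $1/2$ in both for divisible items.

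Class matching also commits each item to a member of a class, so it differs from our model. Our theorem applies to it when each item is liked by at most one member per class, but we make no claim about the general case. The additive bi-valued settings of [16] are studied further in [2, 15].

Several of our ingredients are known:

- For $\rho=0$, our algorithm is the Like mechanism of Aleksandrov et al. [1], applied to marginal values.
- Its second stage is Ranking [14], which Hathcock et al. [12] extended to matroid rank functions.
- Following a fair lottery by Ranking is the plan of [6], whose analysis also marks vertices. Marking vertices that have received nothing is used algorithmically by Cohen and Wajc [8].
- Lemma 6 is a variant of the sampling lemma of Guruganesh and Singla [10].

Our contributions are the runner-up rule that implements this plan for arbitrary matroids, its welfare analysis, and the exchange argument that bounds envy (Lemmas 3 and 4).

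**Offline Fair Allocation.** When all goods are known in advance, submodular binary valuations admit welfare-maximizing allocations that are EF1 [5], and welfare-maximizing allocations that are MMS [4].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents, with $n\ge2$. We identify each good with its arrival time. Our algorithm never uses the length of the stream, so we fix an arbitrary round $m$ and let $T=\{1,\dots,m\}$. For $X\subseteq T$, the sets $X_{<t}$, $X_{\le t}$ and $X_{>t}$ are its restrictions by arrival time. An allocation $(A_1,\dots,A_n)$ consists of disjoint subsets of $T$.

Each valuation $v_i$ is submodular, has marginal values in $\{0,1\}$, and satisfies $v_i(\emptyset)=0$. Equivalently, it is the rank function of a matroid. Write
$$v_i(X\mid Y)=v_i(X\cup Y)-v_i(Y),\qquad \mathrm{cl}_i(X)=\{t: v_i(\{t\}\mid X)=0\}.$$
A set $X$ is *independent* for $i$ if $v_i(X)=|X|$. We use the matroid exchange property: if $u\in \mathrm{cl}_i(X\cup\{t\})\setminus \mathrm{cl}_i(X)$, then $t\in \mathrm{cl}_i(X\cup\{u\})$.

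**Randomized online algorithms.** An algorithm may query the value of any set of goods that have arrived. The adversary is *oblivious*: it knows the algorithm, but fixes the valuations and the arrival order before the random choices are made.

**Example.** Take two goods and two agents, with $v_1(X)=\min\{1,|X|\}$ and $v_2(X)=|X|$. Give each good to a uniformly random agent whose marginal value for it is positive. Then $\mathbb E[v_1(A_1)]=3/4$, whereas $v_1(A_2)=1$ in every run. So a uniform lottery can leave envy even in expectation.

## 3 Allocation of Goods

Let $\mathsf{MMS}_i=\max_{\mathbf B}\min_k v_i(B_k)$ and $\mathsf{OPT}=\max_{\mathbf B}\sum_i v_i(B_i)$, where $\mathbf B$ ranges over the allocations of $T$. Fix a welfare-maximizing allocation $(O_1,\dots,O_n)$ in which each $O_i$ is independent for $i$.

**Definition 1 (Fairness and Efficiency).** An allocation is

- *$c$-EF* if $v_i(A_i)\ge c\,v_i(A_j)$ for all $i,j$;
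- *$c$-EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $t\in A_j$ satisfies $v_i(A_i)\ge c\,v_i(A_j\setminus\{t\})$;
- *$c$-MMS* if $v_i(A_i)\ge c\,\mathsf{MMS}_i$ for all $i$;
- *$c$-max-USW* if $\sum_i v_i(A_i)\ge c\,\mathsf{OPT}$.

A random allocation is *ex-ante* $c$-EF, $c$-MMS or $c$-max-USW if the corresponding inequalities hold with an expectation on each side. In particular, ex-ante $c$-EF means $\mathbb E[v_i(A_i)]\ge c\,\mathbb E[v_i(A_j)]$.

**Definition 2 (Non-Wastefulness).** An allocation is *non-wasteful* (NW) if, for every $i$, the bundle $A_i$ is independent for $i$ and $\mathrm{cl}_i(A_i)$ contains all discarded goods.

### 3.1 The Impossibility of Higher Welfare with Fairness in Every Run

We first explain why we measure fairness in expectation. The instance below is a variant of the two-phase instance in [11].

**Theorem 1.** *Let $c>0$. Suppose a randomized online algorithm for submodular binary valuations is $c$-EF1 at every round with probability one, or is $c$-MMS at every round with probability one. Then its ex-ante USW ratio is at most $n/(2n-1)$.*

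*Proof.* There are $2n-1$ goods. Let $v_i(X)=\min\{1,|X|\}$ for $i<n$, and let $v_n(X)=|X_{\le n}|$. Then $\mathsf{OPT}=2n-1$.

If agent $n$ receives two of the first $n$ goods, then some agent $i<n$ has nothing after round $n$. At that time her maximin share is $1$, and she values $A_n$ at $1$ after any single good is removed. Both fairness conditions fail. Hence agent $n$ receives at most one of these goods, and the final welfare is at most $n$. ∎

### 3.2 Submodular Binary Valuations

*Limitation of earlier approaches.* The algorithm of [6] reserves a random subset of the members of each class for Ranking. A general matroid has no members to reserve. We create the reserve online instead. With probability $\rho$, the runner-up of a lottery *marks* the good without receiving it. In later lotteries she is treated as if she owned it, so some of her capacity stays unused until the second stage.

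Throughout, let $\alpha=1/(1+\rho)$. Agent $i$ keeps a set $V_i$ of marked goods and a set $P_i\subseteq V_i$ of goods won in Stage 1.

---

**Algorithm 1: Mark-and-Rank, with parameter $\rho\in[0,1]$**

Initially $A_i=P_i=V_i=\emptyset$. Draw independent uniform ranks $y_i\in[0,1]$.

When good $t$ arrives:

*Stage 1.*

1. Let $E_t=\{i:t\notin \mathrm{cl}_i(V_i)\}$ be the set of *candidates*.
2. Draw a fresh uniformly random order $\pi_t$ of $N$. Independently, let $g_t=2$ with probability $\rho$, and $g_t=1$ otherwise.
3. Let $S_t$ consist of the first $\min\{g_t,|E_t|\}$ candidates in $\pi_t$. Add $t$ to $V_i$ for every $i\in S_t$.
4. If $|E_t|\ge g_t$, the first candidate wins. If $|E_t|=1$ and $g_t=2$, the candidate wins with probability $1-\alpha$. A winner $i$ adds $t$ to $P_i$ and $A_i$.

*Stage 2, used only if nobody won.*

5. Among the agents with $t\notin \mathrm{cl}_i(A_i)$, give $t$ to the one of smallest rank. If there is none, discard $t$.

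---

The algorithm makes $O(n)$ value queries per good. The marks depend only on the pairs $(\pi_t,g_t)$, and Stage 2 never affects Stage 1.

**Theorem 2.** *For submodular binary valuations and any $\rho\in[0,1]$, Algorithm 1 is NW and $\frac12$-max-USW at every round of every run. Against an oblivious adversary, its allocation at every round is ex-ante*
$$\frac{2}{3+2\rho}\text{-EF},\qquad \frac{1-e^{-1-\rho}}{1+\rho}\text{-MMS},\qquad \frac{1+2(1-e^{-1/2})\rho}{2+\rho}\text{-max-USW}.$$
*For $\rho=1/3$, all three ratios exceed $0.54$.*

We start with two basic lemmas and then treat the three ratios in turn. Unless a round is specified, $A_i$, $P_i$ and $V_i$ denote the sets after round $m$.

**Lemma 1.** *Every run is NW and $\frac12$-max-USW, and each $V_i$ is independent for $i$. Conditional on the earlier rounds and on $i$ marking $t$, agent $i$ wins $t$ with probability $\alpha$. In particular,*
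$$\mathbb E[v_i(A_i)]\ge \mathbb E|P_i|=\alpha\,\mathbb E|V_i|.\tag{1}$$

*Proof.* Only candidates mark, so $V_i$ is independent. A good reaches Stage 2 only if $|E_t|<g_t$. In that case every candidate has marked it, so it lies in $\mathrm{cl}_i(V_i)$ for all $i$. Hence $A_i\subseteq \mathrm{cl}_i(V_i)$ at all times, and every candidate has marginal value one for the arriving good. Both stages therefore keep $A_i$ independent. A discarded good lies in every $\mathrm{cl}_i(A_i)$ and stays there. This proves NW.

At most $|A_i|$ goods of $O_i$ are discarded, since they form an independent subset of $\mathrm{cl}_i(A_i)$. Thus $\mathsf{OPT}\le2\sum_i|A_i|$.

If there are $k\ge2$ candidates, each marks with probability $(1+\rho)/k$ and wins with probability $1/k$. A sole candidate always marks, and wins with probability $1-\rho\alpha=\alpha$. ∎

**Lemma 2.** *Continue the marking process after round $t$ from two states $(V_h)_h$ and $(V'_h)_h$, using the same pairs $(\pi_u,g_u)$ for $u>t$. If initially $\mathrm{cl}_h(V_h)\subseteq \mathrm{cl}_h(V'_h)$ for all $h$, then $E'_u\subseteq E_u$ for all $u>t$.*

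*Proof.* If the closure inclusions hold before round $u$, then $E'_u\subseteq E_u$. Suppose $h$ marks $u$ in the first run. Fewer than $g_u$ members of $E_u$ precede her, so the same holds for $E'_u$. In the second run she therefore either marks $u$ or already has $u\in \mathrm{cl}_h(V'_h)$. So the inclusions persist. ∎

#### 3.2.1 Envy-Freeness

Fix distinct agents $i$ and $j$, and abbreviate $v=v_i$, $\mathrm{cl}=\mathrm{cl}_i$ and $V=V_i$. We replace $A_j$ by a larger set that behaves monotonically:
$$R=\{t:\ |E_t|<g_t,\ \text{or no member of }E_t\text{ precedes }j\text{ in }\pi_t\}.$$
Three facts follow from the definition.

- **(R1)** $A_j\subseteq R$.
- **(R2)** For fixed $(\pi_t,g_t)$, shrinking $E_t$ cannot remove $t$ from $R$.
- **(R3)** The condition defining $R$ is unchanged if $E_t$ is replaced by $S_t$.

Define
$$C=\{t\in R: i\in E_t,\ |E_t|\ge2\},\qquad D=R\setminus \mathrm{cl}(V),$$
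$$I_t=\mathbf 1\big[t\notin \mathrm{cl}(V_{<t}\cup R_{>t})\big].$$
If $t\in D$, then $i$ was a candidate for $t$ and did not mark it, so $|E_t|>g_t$. Hence $D\subseteq C$.

Changing one lottery can alter many later ones. The next lemma shows that, for goods in $D$, all these changes go in a favorable direction.

**Lemma 3.** *For every $t$,*
$$\Pr[t\in D,\ I_t=1]\le\Pr[t\in V,\ |E_t|\ge2,\ I_t=1].$$

*Proof.* Let $\omega=(\pi_u,g_u)_{u\le m}$ be an outcome in the event on the left. Obtain $\omega'$ by exchanging $i$ and $j$ in $\pi_t$, and use primes for its run. The exchange is injective and preserves probability, so it suffices to show that $\omega'$ lies in the event on the right. The two runs agree before round $t$, so $E'_t=E_t$ and $|E'_t|\ge2$.

*Round $t$.* Since $t\in R$ and $|E_t|>g_t$, no candidate precedes $j$ in $\pi_t$. So $i$ is the first candidate in $\pi'_t$, and $t\in V'$.

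We claim that $S'_t\subseteq S_t\cup\{i\}$. This is clear if $g_t=1$. If $g_t=2$, then two candidates precede $i$ in $\pi_t$. The first candidate $\ell\notin\{i,j\}$ therefore precedes $i$ and belongs to $S_t$. After the exchange, $S'_t=\{i,\ell\}$, which proves the claim.

*An auxiliary run.* Take the state of $\omega$ after round $t$, add $t$ to the marks of $i$, and continue with the same random choices. We show by induction that this run makes the same marks as $\omega$ in every round $u>t$.

If the marks agree in the rounds strictly between $t$ and $u$, the candidate sets for $u$ can differ only by the removal of $i$. That happens only when
$$u\in \mathrm{cl}(V_{<u}\cup\{t\})\setminus \mathrm{cl}(V_{<u}).$$
The exchange property then gives $t\in \mathrm{cl}(V_{<u}\cup\{u\})$. Since $t\notin \mathrm{cl}(V)$, agent $i$ does not mark $u$ in $\omega$. Thus at least $g_u$ candidates precede her, and removing her does not change $S_u$. This completes the induction. By (R3), the auxiliary run has the same set $R_{>t}$ as $\omega$.

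*Comparison.* After round $t$, each agent's marks in $\omega'$ are contained in her marks in the auxiliary run. Lemma 2 and (R2) give $R'_{>t}\subseteq R_{>t}$. As $V'_{<t}=V_{<t}$ and $I_t=1$, we conclude that $I'_t=1$. ∎

**Lemma 4.** $\mathbb E[v(A_j)]\le(1+\alpha/2)\,\mathbb E|V|$.

*Proof.* We derive two bounds on $\mathbb E[v(R)]$ and average them. The first is immediate:
$$v(R)\le |V|+|D|.\tag{2}$$

For the second, condition on a history with $i\in E_t$ and $|E_t|=k\ge2$. Then $t\in R$ has probability $1/k$ if $j$ is a candidate and $1/(k+1)$ otherwise. Agent $i$ wins with probability $1/k$. Hence
$$\mathbb E|C|\le\mathbb E|P_i|=\alpha\,\mathbb E|V|.\tag{3}$$

The quantity $v(V_{\le t}\cup R_{>t})$ equals $v(R)$ at $t=0$ and $|V|$ at $t=m$. Telescoping gives
$$v(R)-|V|=\sum_t I_t\big(\mathbf 1[t\in R]-\mathbf 1[t\in V]\big).$$
If $i\notin E_t$, then $I_t=0$. If $E_t=\{i\}$, then $t\in V$ and the summand is at most zero. Dropping these terms and using $D\subseteq C$, we obtain
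$$v(R)-|V|\le |C|-|D|+\sum_{t\in D}I_t-\sum_{t\in V:\,|E_t|\ge2}I_t.$$
By Lemma 3, the difference of the last two sums has nonpositive expectation. With (3), this yields
$$\mathbb E[v(R)]\le(1+\alpha)\,\mathbb E|V|-\mathbb E|D|.\tag{4}$$
Average (4) with the expectation of (2), and apply (R1). ∎

#### 3.2.2 Maximin Share Fairness

**Lemma 5.** $\mathbb E|V_i|\ge(1-e^{-1-\rho})\,\mathsf{MMS}_i$.

*Proof.* Let $X$ be the set of goods $t$ for which $i$ is among the first $g_t$ of all $n$ agents in $\pi_t$. Agent $i$ marks such a good whenever she is a candidate. So $X\subseteq \mathrm{cl}_i(V_i)$ and $|V_i|\ge v_i(X)$. The goods belong to $X$ independently, each with probability $(1+\rho)/n$.

The rest is a standard calculation (compare [3]). Let $X_p$ contain each good independently with probability $p$, and let $f(p)=\mathbb E[v_i(X_p)]$. Let $B_1,\dots,B_n$ attain $\mathsf{MMS}_i$. Submodularity gives
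$$(1-p)f'(p)=\sum_t\mathbb E[v_i(\{t\}\mid X_p)]\ge\sum_{k=1}^n\mathbb E[v_i(B_k\mid X_p)]\ge n\,(\mathsf{MMS}_i-f(p)).$$
Thus $(\mathsf{MMS}_i-f(p))/(1-p)^n$ is nonincreasing on $[0,1)$. It follows that $f(p)\ge(1-e^{-np})\mathsf{MMS}_i$ on $[0,1]$. Take $p=(1+\rho)/n$. ∎

#### 3.2.3 Utilitarian Social Welfare

We must show that the goods won in Stage 1 leave room for the goods that reach Stage 2. These two sets are correlated, and the following lemma allows for that.

**Lemma 6.** *Fix a matroid on $T$ with rank function $r$ and closure $\mathrm{cl}$. Let $X$, $Y$ and $Z$ be random sets that are always independent in the matroid, with $Y\subseteq X$. Let $J_t$ be the event that $t\in X$ and $t\in \mathrm{cl}(Z\cup X_{<t})$. If $\Pr[J_t,\ t\in Y]\le p\Pr[J_t]$ for every $t$, then*
$$\mathbb E[r(Z\mid Y)]\ge(1-p)\,\mathbb E|Z|.$$

*Proof.* Adding the elements of $X$ to $Z$ in order shows that
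$$\sum_t\mathbf 1[J_t]=|X|-r(X\mid Z)=|Z|-r(Z\mid X)\le|Z|.$$
In the same way, $|Z|-r(Z\mid Y)$ counts the goods $t\in Y$ with $t\in \mathrm{cl}(Z\cup Y_{<t})$. Each of them satisfies $J_t$. Their expected number is therefore at most $p\sum_t\Pr[J_t]\le p\,\mathbb E|Z|$. ∎

**An equivalent description of Stage 1.** Put $\sigma=2(1-\alpha)\in[0,1]$. We label each marked good *sure* or *shared*.

- If $|E_t|\ge2$, the good is sure when $g_t=1$ and shared when $g_t=2$.
- If $|E_t|=1$, we use a separate random bit to label it shared with probability $\sigma$, and sure otherwise. Such a bit is drawn for every good.

A sure good is won by the agent who marks it. A shared good is decided by a fresh fair coin. The coin chooses between the two markers if there are two, and between the sole marker and Stage 2 otherwise.

This gives the same distribution of marks and winners as Algorithm 1. Indeed, the order of two markers is uniform given $S_t$, and a sole candidate wins with probability $1-\sigma/2=\alpha$. In both cases, conditional on the past and on $h$ marking $t$, the good is shared with probability $\sigma=2\rho/(1+\rho)$.

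Let $\mathcal H$ record all the unordered sets $S_t$ and all the labels. Given $\mathcal H$, the fair coins and the ranks are still mutually independent and uniform.

Call $t$ *open* if $E_t=\emptyset$, or if $|E_t|=1$ and $t$ is shared. Every good that is not open is won in Stage 1. Every open good lies in $\mathrm{cl}_h(V_h)$ for all $h$. Let $W_h$ be the set of open goods in $O_h$, and let $U_h$ be the set of sure goods in $V_h$. Both sets are determined by $\mathcal H$.

**Lemma 7.** $\mathbb E[v_h(W_h\mid U_h)]\ge\sigma\,\mathbb E|W_h|$.

*Proof.* We apply Lemma 6 with $X=V_h$, $Y=U_h$ and $Z=W_h$. Condition on the rounds before $t$ and on $h$ marking $t$, and fix all random choices after round $t$.

Compare the outcome in which $t$ is sure with any outcome in which it is shared. The set $S_t$ is $\{h\}$ in the first and contains $h$ in the second. By Lemma 2, every later candidate set in the second outcome is contained in the corresponding set in the first. So every later good that is open in the first outcome is open in the second. The earlier open goods are the same, and $t$ is not open when it is sure.

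Thus $W_h$ can only grow, and if $J_t$ holds in the sure outcome, it holds in every shared outcome. It follows that $\Pr[J_t,\ t\in U_h]\le(1-\sigma)\Pr[J_t]$, as Lemma 6 requires. ∎

Let $\beta=1-e^{-1/2}$ and $b=\sum_h\mathbb E|W_h|$. Let $a_0$ be the expected number of open goods won in Stage 1.

**Lemma 8.** *The expected number of goods allocated in Stage 2 is at least $\beta(\sigma b-a_0)$.*

*Proof.* We condition on $\mathcal H$ until the last step. Choose a largest set $W'_h\subseteq W_h$ that is independent for the contracted rank function $v_h(\cdot\mid U_h)$. The sets $W'_h$ are disjoint, and their union $W'$ has size $\sum_h v_h(W_h\mid U_h)$.

*Stage 2 as a sequence of filters.* Let $Q$ be the set of goods that reach Stage 2. If a set $X$ is offered to agent $\ell$ in Stage 2, she passes on exactly
$$\phi_\ell(X)=\{u\in X: u\in \mathrm{cl}_\ell((P_\ell\cup X)_{<u})\}.$$
This holds because every good she rejects is already in the closure of her bundle. The set $\phi_\ell(X)$ is contained in $X$, and it can only grow when $X$ or $P_\ell$ grows.

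For $z\in[0,1]$, obtain $Q(z)$ from $Q$ by applying the filters of the agents of rank below $z$, in increasing order of rank. Define $Q_{-h}(z)$ in the same way, but skip agent $h$. Then $Q(z)\subseteq Q_{-h}(z)$. Neither $Q_{-h}(z)$ nor $P_h$ depends on $y_h$. If $y_h=z$, agent $h$ receives exactly $v_h(Q_{-h}(z)\mid P_h)$ goods in Stage 2.

*Half of the remaining value survives.* Fix $h$ and $z$, and let $Z=W'_h\cap Q_{-h}(z)$. We apply Lemma 6 to $v_h(\cdot\mid U_h)$, with $X=V_h\setminus U_h$ and $Y=P_h\setminus U_h$. The set $X$ is fixed by $\mathcal H$.

Take $t\in X$, and fix all ranks and all coins except that of $t$. Turning this coin against $h$ moves $t$ from $P_h$ to another agent's set $P_\ell$ or to $Q$. Either move can only enlarge $Z$. Hence $\Pr[J_t,\ t\in Y]\le\frac12\Pr[J_t]$, and
$$\mathbb E[v_h(Q_{-h}(z)\mid P_h)]\ge\mathbb E[v_h(Z\mid P_h)]\ge\tfrac12\,\mathbb E|Z|\ge\tfrac12\,\mathbb E|W'_h\cap Q(z)|.\tag{5}$$

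*Summing over ranks.* Let $F(z)$ be the expected number of goods allocated in Stage 2 to agents of rank below $z$. Then
$$F(z)=\int_0^z\sum_h\mathbb E[v_h(Q_{-h}(s)\mid P_h)]\,ds.$$
A good of $W'\setminus Q(z)$ is either an open good won in Stage 1, or is taken in Stage 2 by an agent of rank below $z$. Write $a_0(\mathcal H)$ for the conditional version of $a_0$. By (5), for almost every $z$,
$$F'(z)\ge\tfrac12\big(|W'|-a_0(\mathcal H)-F(z)\big).$$
Since $F(0)=0$, integration gives $F(1)\ge\beta\,(|W'|-a_0(\mathcal H))$. Now average over $\mathcal H$ and use Lemma 7. ∎

*Proof of Theorem 2.* Lemma 1 gives the guarantees that hold in every run. By (1) and Lemma 4, the envy ratio is at least
$$\frac{\alpha}{1+\alpha/2}=\frac2{3+2\rho}.$$
The MMS ratio follows from (1) and Lemma 5.

For welfare, let $a=\sum_h\mathbb E|P_h|$. The expected number of goods that are not open is $a-a_0$, so
$$\mathsf{OPT}\le a-a_0+b.$$
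Each $W_h$ is an independent subset of $\mathrm{cl}_h(V_h)$, so $|W_h|\le|V_h|$. By (1), $a\ge\alpha b$.

Set
$$c=\frac{\alpha+\beta\sigma}{1+\alpha}=\frac{1+2\beta\rho}{2+\rho}.$$
Then $\beta<\frac12\le c<1$ and $(1-c)\alpha+\beta\sigma=c$. By Lemma 8, the expected welfare is at least
$$\begin{aligned}
a+\beta(\sigma b-a_0)&=c(a-a_0)+(1-c)a+\beta\sigma b+(c-\beta)a_0\\
&\ge c(a-a_0)+cb\\
&\ge c\,\mathsf{OPT}.
\end{aligned}$$

For $\rho=1/3$, the three ratios are $6/11$, $\frac34(1-e^{-4/3})>0.552$ and $(5-2e^{-1/2})/7>0.540$. ∎

### 3.3 Instances with Large Shares

When the shares are large, the improvement in MMS also holds for the realized allocation.

**Proposition 1.** *In the setting of Theorem 2, let $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$. Fix a round at which $\mathsf{MMS}_i\ge56\,\epsilon^{-2}\ln(2n^2/\delta)$ for every $i$. With probability at least $1-\delta$, the allocation at that round is*
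$$(1-\epsilon)^2\,\frac{1-e^{-1-\rho}}{1+\rho}\text{-MMS}$$
*and, if $\rho=0$, also $\frac1{2+\epsilon}$-EF.*

*Proof.* We use the following tail bound [7]. If $f$ is a nonnegative submodular function with marginal values in $[0,1]$, and $X$ contains the elements independently, then
$$\Pr[f(X)\le(1-\epsilon)\mathbb E f(X)]\le e^{-\epsilon^2\mathbb E f(X)/2}.$$

Fix $i$, and let $\mu=\mathsf{MMS}_i$ and $\nu=(1-e^{-1-\rho})\mu$. Applied to the set $X$ of Lemma 5, the bound gives $|V_i|\ge(1-\epsilon)\nu$ except with probability $e^{-\epsilon^2\nu/2}$.

By Lemma 1, the indicators that $i$ wins her successive marked goods are independent Bernoulli$(\alpha)$ variables, once we extend the sequence by fresh trials. Apply the Chernoff bound to the first $\lceil(1-\epsilon)\nu\rceil$ of them. Since $\alpha(1-\epsilon)\nu/2\ge\mu/13$, we obtain
$$v_i(A_i)\ge(1-\epsilon)^2\alpha\nu\tag{6}$$
except with total probability $2e^{-\epsilon^2\mu/13}$.

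Now let $\rho=0$, so that $V_i=A_i$, and write $x=|A_i|$. Inequality (6) implies $x\ge\mu/7$. Fix $j\ne i$. Among the rounds in which both $i$ and $j$ are candidates, suppose $i$ wins $K$ and $j$ wins $L$. Then $K\le x$ and $v_i(A_j)\le x+L$.

The two agents are equally likely to win each such round. So, with $\eta=\epsilon/4$, the variable $M=(1+\eta)^L(1-\eta)^K$ has mean one. If (6) holds and $L>(1+\epsilon)x$, then
$$\ln M\ge x\big[(1+4\eta)(\eta-\eta^2/2)-\eta-\eta^2\big]\ge2\eta^2x\ge\epsilon^2\mu/56.$$
By Markov's inequality, this has probability at most $e^{-\epsilon^2\mu/56}$. A union bound over agents and ordered pairs completes the proof. ∎

Large shares alone do not give a constant above $1/2$.

**Proposition 2.** *For submodular binary valuations, no deterministic online algorithm guarantees $c$-MMS for any $c>n/(2n-1)$, even when all shares are arbitrarily large.*

*Proof.* Let $q$ be a positive multiple of $n$. First present $qn$ goods that form an independent set for everyone, so that every share is at least $q$. Some agent $i$ receives $x\le q$ of them. For each of these $x$ goods, present $n-1$ copies that are parallel to it in the matroid of $i$ and worthless to everyone else. The value of $i$ remains $x$, whereas
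$$\mathsf{MMS}_i\ge x+\Big\lfloor\frac{qn-x}{n}\Big\rfloor\ge x+\frac{n-1}{n}\,q\ge\frac{2n-1}{n}\,x.\qquad∎$$

## 4 Conclusion and Future Work

For submodular binary valuations and an oblivious adversary, a single non-wasteful online algorithm exceeds one half for envy-freeness, MMS and welfare in expectation. By Theorem 1, no welfare constant above one half can be combined, for all $n$, with approximate EF1 or MMS in every run.

We have not shown that our constants are optimal. Welfare alone is limited to $1-1/e$ as $n$ grows [9, 14], so the best common ratio lies between $0.54$ and $1-1/e$. For $\rho=0$, the worst-case envy ratio lies between $2/3$ and the value $3/4$ from the example in Section 2. It also remains open whether ex-ante $(1-1/e)$-MMS is compatible with non-wastefulness and $\frac12$-EF1 in every run.
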